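# IDEAL MINIMALLY NON-PACKING CUBOIDS ARE UNIVERSAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdi, Cornuéjols, Guričanová and Lee proved that the τ = 2 Conjecture is equivalent to their Polarity Conjecture, showed that it implies a conjecture on critically non-polar sets, and found 716 ideal minimally non-packing cuboids by computer. We prove that every nonempty strictly polar subset of $\{0,1\}^n$ is a restriction of a critically non-polar subset of $\{0,1\}^{3n+4}$, which is cube-ideal exactly when the original set is. It follows that (a) all three conjectures are equivalent, (b) a clutter with at least one member has the packing property if, and only if, it is a proper minor of an ideal minimally non-packing cuboid, and (c) there are $2^{2^{\Theta(m)}}$ non-isomorphic ideal minimally non-packing cuboids over at most $m$ elements.

**Contents.** 1. Introduction · 2. The construction · 3. Critical non-polarity · 4. The induced clutters · 5. The embedding theorem and its consequences · 6. Concluding remarks and open questions

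## 1. INTRODUCTION

A *clutter* $\mathcal C$ is a family of pairwise incomparable subsets, the *members*, of a finite ground set $E$. A *cover* is a set meeting all the members. We write $\tau(\mathcal C)$ for the smallest size of a cover, and say that $\mathcal C$ *packs* if it has $\tau(\mathcal C)$ pairwise disjoint members. The clutter is *ideal* if $\{x\in\mathbb R^E_+: \sum_{e\in C}x_e\ge 1\ \ \forall C\in\mathcal C\}$ is an integral polyhedron. By convention, $\{\emptyset\}$ packs and is ideal.

For disjoint $I,J\subseteq E$, the *minor* obtained by *deleting* $I$ and *contracting* $J$ consists of the minimal sets of $\{C-J: C\in\mathcal C,\ C\cap I=\emptyset\}$. It is *proper* if $I\cup J\neq\emptyset$. A clutter has the *packing property* if all its minors pack. It is *minimally non-packing* if it does not pack while its proper minors do.

Ideal minimally non-packing clutters have been hard to come by. Seymour [8] conjectured that $Q_6$, the clutter of triangles of $K_4$, is the only one, and Schrijver [7] found a second. Cornuéjols, Guenin and Margot [5] gave further small examples and an infinite class $\{Q_{r,t}\}$, and posed the following.

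**The τ = 2 Conjecture** ([5]). *If $\mathcal C$ is ideal and minimally non-packing, then $\tau(\mathcal C)=2$.*

Abdi, Cornuéjols and Pashkovich [3] added two examples. Abdi, Cornuéjols, Guričanová and Lee [1] then generated 716 examples over at most 14 elements, and Abdi, Cornuéjols and Superdock [4] found a second infinite class. We show that these clutters are far more numerous and varied than the known examples suggest.

### 1.1. Cuboids and polarity

We use the language of [1]. Take a set $S\subseteq\{0,1\}^n$, whose points are called *feasible*. Its *cuboid*, $\operatorname{cuboid}(S)$, is the clutter over $2n$ elements with incidence vectors $(x_1,1-x_1,\dots,x_n,1-x_n)$, $x\in S$. The set $S$ is *cube-ideal* if its cuboid is ideal (see [1], Theorem 1.6). For $x\in\{0,1\}^n$, the *induced clutter* $\operatorname{ind}(S\triangle x)$ consists of the minimal sets of coordinates whose flipping takes $x$ into $S$.

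A *face* of the hypercube is obtained by *fixing* some coordinates and leaving the others *free*. Two points of a face are *antipodal in it* if they differ on every free coordinate. Intersecting $S$ with a face and dropping the fixed coordinates gives a *restriction* of $S$, which is *proper* if some coordinate is fixed. The set $S$ is

- *polar* if it contains two antipodal points or its points agree on some coordinate,
- *strictly polar* if all its restrictions, itself included, are polar,
- *critically non-polar* if it is not polar, its proper restrictions are polar, and every restriction that fixes exactly one coordinate contains antipodal points.

Two conjectures are made in [1]. The second is Conjecture 1.15 there, and we name it for convenience.

**The Polarity Conjecture** ([1]). *The cuboid of a cube-ideal, strictly polar set has the packing property.*

**The Criticality Conjecture** ([1]). *The cuboid of a cube-ideal, critically non-polar set is minimally non-packing.*

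**Theorem 1.1** ([1], Theorem 1.14 and Corollary 4.11). *The τ = 2 Conjecture and the Polarity Conjecture are equivalent, and they imply the Criticality Conjecture.*

### 1.2. The embedding theorem

A proper restriction of a critically non-polar set must be strictly polar. Our main result, proved in §5, says that nothing else is required of a nonempty set.

**Theorem 1.2.** *Take an integer $n\ge1$ and a nonempty, strictly polar set $T\subseteq\{0,1\}^n$. Then $T$ is a restriction of a critically non-polar set $S\subseteq\{0,1\}^{3n+4}$ for which the following statements hold:*

1. *$S$ is cube-ideal if, and only if, $T$ is cube-ideal.*
2. *$\operatorname{cuboid}(S)$ is an ideal minimally non-packing clutter if, and only if, $\operatorname{cuboid}(T)$ has the packing property.*

### 1.3. Three consequences

First, the one-way implication in Theorem 1.1 can be reversed.

**Theorem 1.3.** *The τ = 2 Conjecture, the Polarity Conjecture and the Criticality Conjecture are equivalent.*

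Second, the proper minors of ideal minimally non-packing cuboids are as general as their definition allows.

**Theorem 1.4.** *Let $\mathcal C$ be a clutter over $n\ge1$ elements with at least one member. Then $\mathcal C$ has the packing property if, and only if, it is a proper minor of an ideal minimally non-packing cuboid. The cuboid can be chosen to have $6n+8$ elements.*

Third, the number of these cuboids grows doubly exponentially.

**Theorem 1.5.** *For every $n\geq 1$, there are at least*
$$\frac{2^{2^n/3}}{(6n+8)!}$$
*non-isomorphic ideal minimally non-packing cuboids over $6n+8$ elements. If $f(m)$ denotes the number of such cuboids over at most $m$ elements, then as $m\to\infty$,*
$$m/6-O(1)\ \le\ \log_2\log_2 f(m)\ \le\ m/2+O(1).$$

For example, there are more than $2^{970}$ of them over 80 elements. To our knowledge, no doubly exponential lower bound was previously known for ideal minimally non-packing clutters, whether cuboids or not.

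## 2. THE CONSTRUCTION

Throughout §§2–4, we fix an integer $n\ge 1$ and a nonempty, strictly polar set $T\subseteq\{0,1\}^n$.

We say that a set *spans* a face if it meets the face and its points in the face take both values on every free coordinate. Thus a restriction is polar exactly when the set either fails to span the corresponding face or contains two points antipodal in it. A single point is a face, in which it is its own antipode.

### 2.1. Four kinds of states

The $3n+4$ coordinates are $y$, $z$, and those of the *blocks*
$$B_0:=\{a_0,b_0\}\qquad\text{and}\qquad B_i:=\{a_i,b_i,v_i\}\quad (i=1,\dots,n).$$
We call $a_i,b_i$ the *auxiliary* coordinates. A *state* of a block is a $0,1$ assignment to its coordinates, written as the string $a_ib_i$ or $a_ib_iv_i$. We sort the states as follows.

| | low | high | red | blue |
|---|---|---|---|---|
| $i=0$ | 00 | 11 | none | 01, 10 |
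| $i\ge1$ | 000, 001 | 110, 111 | 100, 011 | 010, 101 |

Let $H_i$ be the set of states of block $i$ that are not blue, and let $L_i$ be the set of those that are low or blue. For $i\geq1$, these induce a hexagon and a path in the cube:
$$H_i:\ 000,\,001,\,011,\,111,\,110,\,100\qquad\qquad L_i:\ 010,\,000,\,001,\,101.$$
Also, $H_0=\{00,11\}$, and $L_0$ is the path $01,00,10$. The following facts can be read off the table.

- Flipping all coordinates of a block exchanges low with high, and preserves red and blue.
- Every neighbor of a blue state is in $H_i$.
- Setting an auxiliary coordinate to $0$ takes $L_i$ into $L_i$.
- Swapping $a_i$ with $b_i$, and flipping $v_i$ if $i\ge1$, preserves all four kinds. We call this the *symmetry* of the block.

**Lemma 2.1.** *Let $G_i$ be a face of the cube of states of block $i$. Then the following statements hold, where "antipodal" means antipodal in $G_i$:*

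1. *If $G_i$ meets both $H_i$ and $L_i$, then it has antipodal states $h\in H_i$ and $\ell\in L_i$. If $i\ge1$ and $v_i$ is the only fixed coordinate, then $h$ can be chosen red.*
2. *If $L_i$ spans $G_i$, then $L_i$ contains two antipodal states.*
3. *If $H_i$ spans $G_i$, then $H_i$ contains two antipodal states. If in addition $G_i$ has both a high state and a non-high state, then exactly one of the two can be taken high.*
4. *If $G_i$ has a high state and is spanned by the non-high states of $H_i$, then $G_i$ has two antipodal red states.*

*Proof.* **(1)** Suppose that no auxiliary coordinate is fixed to $0$. Take a state of $L_i\cap G_i$ and set its free auxiliary coordinates to $0$. The result is in $L_i$, and its antipode is high.

Otherwise we may assume by symmetry that $a_i$ is fixed to $0$. Among the states with $a_i=0$, at most one is outside $H_i$, only one is outside $L_i$, and none is outside both. So any two distinct ones can be ordered as $(h,\ell)$. If $G_i$ is a single state, that state serves as both $h$ and $\ell$.

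For the last sentence, use $(100,010)$ or $(011,101)$.

**(2)** The path $L_i$ changes each coordinate once. It therefore meets $G_i$ in a subpath, whose ends are antipodal in the face that the subpath spans.

**(3)** The set $H_0$ spans only its two points and the whole square, so let $i\ge1$. If $G_i$ is the whole cube, take $111$ and $000$. Otherwise $H_i\cap G_i$ is a subpath of the hexagon with at most three states, and its ends are antipodal. The two high states are consecutive on the hexagon. So if the subpath contains a high state, one of its ends is high. If both ends are high, so is every state of $G_i$.

**(4)** No auxiliary coordinate is fixed to $0$. If $i=0$, or if an auxiliary coordinate is fixed to $1$, then $G_i$ contains at most one non-high state of $H_i$, which cannot span it. If only $v_i$ is fixed, then the two such states are adjacent and do not span the square $G_i$. Hence $i\ge1$ and $G_i$ is the whole cube, and we take $100$ and $011$. □

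### 2.2. The set $S$

Write $x$ for a choice of states for all $n+1$ blocks, and write $v=(v_1,\dots,v_n)$ for the corresponding part of $x$. Let $K$ be the set of auxiliary coordinates other than $a_0$. Define
$$\begin{aligned}
O&:=\{x:\text{every block is low}\},\\
Q&:=\{x:\text{every block is high}\},\\
P&:=(H_0\times\dots\times H_n)-Q,\\
R&:=L_0\times\dots\times L_n,\\
W&:=\{x:\text{some coordinate in $K$ equals } 1\}\ \cup\ \{x: a_0=1,\ v\in T\}.
\end{aligned}$$
Writing points as $(y,z,x)$, let
$$S:=\big(\{00\}\times P\big)\cup\big(\{01\}\times Q\big)\cup\big(\{10\}\times W\big)\cup\big(\{11\}\times R\big).$$

With block $0$ alone, and with $W=\{01,10,11\}$, this recipe gives the set $R_{2,1}$ of [1], whose cuboid is $Q_{2,1}$ from [5]. The new ingredient is the three-coordinate block. When $v_i$ is fixed, its red and blue states supply antipodal points that do not depend on $T$.

**Remark 2.2.** *The following statements hold:*

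1. *$O\subseteq P\cap R$ and $O\cap W=\emptyset$, and every $x\notin W$ belongs to $R$.*
2. *Fixing $y=a_0=1$, $z=0$, and all of $K$ to $0$ restricts $S$ to $T$.*

Both are immediate from the definitions.

## 3. CRITICAL NON-POLARITY

Here we prove that $S$ is critically non-polar. The main step is the following.

**Proposition 3.1.** *Every proper face $\Phi$ spanned by $S$ contains two feasible points antipodal in $\Phi$.*

*Proof.* Let $G=G_0\times\dots\times G_n$ be the face of the $x$-coordinates determined by $\Phi$. Antipodes of $x$-parts are taken in $G$. We split according to what $\Phi$ does with $y$ and $z$.

**Case 1: $y$ and $z$ are both free.** Then $G$ is a proper face. We need an antipodal pair in $P\times R$ or in $Q\times W$.

Suppose first that $G$ misses $Q$. As $\Phi$ has a feasible point with $y=0$ and one with $z=1$, the face $G$ meets both $P$ and $R$. Applying Lemma 2.1 (1) in each block gives antipodal points $h\in H_0\times\dots\times H_n$ and $\ell\in R$. Since $h\notin Q$, we have $h\in P$.

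Suppose next that $G$ meets $Q$, so every fixed auxiliary coordinate equals $1$. Any point of $G$ whose free auxiliary coordinates are $0$ has its antipode in $Q$. There are three possibilities.

- Some coordinate in $K$ is fixed. Then any such point lies in $W$.
- The only fixed coordinate is $a_0$. Then such a point lies in $W$ if we choose $v\in T$, which is possible as $T\neq\emptyset$.
- No coordinate in $K$ is fixed, and some $v_j$ is. Then each $G_i$ meets both $H_i$ and $L_i$, and $G_j$ fixes only $v_j$. Lemma 2.1 (1) gives antipodal points $h$ and $\ell\in R$, where $h$ has no blue block and is red in block $j$. So $h\in P$.

**Case 2: $y$ is fixed to $0$.** The $x$-part of every feasible point of $\Phi$ lies in $H_0\times\dots\times H_n$, so each $H_i$ spans $G_i$. Let $J$ be the set of indices $i$ for which $G_i$ has a non-high state.

If $z$ is fixed to $1$, then the face $Q$ spans $G$. So $G\subseteq Q$ and any antipodal pair will do.

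If $z$ is free, then $G$ meets both $Q$ and $P$, and so $J\ne\emptyset$. By Lemma 2.1 (3), some point of $Q\cap G$ has an antipode that has no blue block and is non-high in the blocks of $J$. That antipode lies in $P$.

If $z$ is fixed to $0$, then $P$ spans $G$ and $J\neq\emptyset$. Use Lemma 2.1 (3) to choose an antipodal pair of states from $H_i$ in each block. We must combine these into two points outside $Q$. This is automatic if some $G_i$ has no high state, so assume that every $G_i$ has one.

- If $|J|\geq2$, give the first point a non-high state in one block of $J$, and the second point a non-high state in another.
- If $J=\{j\}$, then every point of $P\cap G$ is non-high in block $j$, so the non-high states of $H_j$ span $G_j$. By Lemma 2.1 (4), we can make both points red in block $j$.

**Case 3: $z$ is fixed to $1$, and $y$ is not fixed to $0$.** If $y$ is fixed to $1$, then $R$ spans $G$, and we apply Lemma 2.1 (2) in each block. If $y$ is free, then $G$ meets both $Q$ and $R$. Take a point of $R\cap G$ and set its free auxiliary coordinates to $0$. It stays in $R$, and its antipode lies in $Q$.

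**Case 4: $\Phi$ allows $(y,z)=(1,0)$, and at most one of $y,z$ is free.** Let $X:=P$ if $y$ is free, $X:=R$ if $z$ is free, and $X:=W$ if neither is. Then $G$ meets both $X$ and $W$, and we need an antipodal pair in $X\times W$. If a coordinate in $K$ is fixed to $1$, then $G\subseteq W$ and we are done. So assume that all fixed coordinates in $K$ equal $0$.

*Suppose that $X=W$.* If some $e\in K$ is free, take a point of $W\cap G$ with $e=0$. Its antipode has $e=1$, so it lies in $W$. If no coordinate in $K$ is free, then $a_0=1$ throughout $W\cap G$, so $a_0$ is fixed to $1$. Thus $W\cap G$ is a restriction of $T$, and it spans $G$. It contains an antipodal pair because $T$ is strictly polar.

*Suppose that $X=R$, or that $X=P$ and $a_0$ is not fixed to $1$.* Choose $x'\in W\cap G$ whose free auxiliary coordinates all equal $1$. If $K$ has a free coordinate, any point of $G$ of this form lies in $W$. If it has none, any point of $W\cap G$ has this form.

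The antipode of $x'$ vanishes on $K$, so it lies in $R$. Unless $a_0$ is fixed to $1$, it also has $a_0=0$, and so it lies in $O\subseteq P$.

*Finally, suppose that $X=P$ and $a_0$ is fixed to $1$.* As $G$ meets $P$ and the state $10$ is blue, $b_0$ is free. We claim that some $x'\in W\cap G$ has $b_0=0$ and has all other free coordinates in $K$ equal to $1$. This is clear if there is another free coordinate in $K$. If there is none, take a feasible point of $\Phi$ with $b_0=0$. Its $x$-part is blue in block $0$, so it is not in $P$, and therefore it is in $W$.

The antipode of $x'$ is high in block $0$ and low in the other $n\ge1$ blocks, so it lies in $P$.

These cases cover all nine possibilities for $y$ and $z$. □

**Theorem 3.2.** *$S$ is critically non-polar.*

*Proof.* We need two claims.

**Claim 1.** *$S$ has no antipodal points.*

*Proof of Claim.* The antipode of a point of $Q$ lies in $O$, which is disjoint from $W$. A point of $P$ has a low or red block. In its antipode that block is high or red, so the antipode is not in $R$. ◊

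**Claim 2.** *$S$ meets every face that fixes exactly two coordinates.*

*Proof of Claim.* If the two coordinates are $y$ and $z$, this holds because $P,Q,W,R$ are nonempty. Otherwise, suppose that the face allows $(y,z)=(1,0)$. Since $|K|\ge3$, we can set a free coordinate of $K$ to $1$ and obtain a point of $W$.

It remains to consider a face that fixes one $x$-coordinate together with $y=0$ or $z=1$. The prescribed value of that coordinate is taken by a point of $O\cup Q$. As $O\subseteq P\cap R$, this point extends to a feasible point of the face. ◊

By Claim 2, $S$ spans the whole hypercube and every face that fixes one coordinate. By Claim 1, $S$ is then not polar. By Proposition 3.1, its proper restrictions are polar, and those fixing one coordinate contain antipodal points. □

## 4. THE INDUCED CLUTTERS

For clutters over disjoint ground sets, the *product* $\mathcal C_1\times\mathcal C_2$ consists of the unions of a member of $\mathcal C_1$ with a member of $\mathcal C_2$. The *coproduct* $\mathcal C_1\oplus\mathcal C_2$ consists of the minimal sets of $\mathcal C_1\cup\mathcal C_2$. Both operations preserve idealness, and both preserve the packing property ([1], Remark 5.2).

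For a set $A$, let $\langle A\rangle:=\{\{e\}:e\in A\}$, and abbreviate $\langle\{e\}\rangle$ to $\langle e\rangle$. A clutter whose members are pairwise disjoint has the packing property. We ignore elements that lie in no member, as they affect neither property.

### 4.1. Two tools for the packing property

Give the elements *capacities* $u_e\in\{0,1,\infty\}$, where $0$ stands for deletion and $\infty$ for contraction. Write $u(A):=\sum_{e\in A}u_e$. The packing property then reads as follows. For all such $u$ and all integers $k\geq 0$, if every cover has capacity at least $k$, then there is a list of $k$ members, repetitions allowed, using each element $e$ at most $u_e$ times. It is enough to list sets that contain members.

**Lemma 4.1.** *Let $\mathcal G$ have the packing property, and let $M$ be a nonempty set that meets every minimal cover of $\mathcal G$ at most once. Then the clutter of minimal sets of $\mathcal G\cup\{M\}$ has the packing property.*

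*Proof.* Assume that every cover of $\mathcal G\cup\{M\}$ has capacity at least $k$. Let $e\in M$ have minimum capacity, and put $j:=u_e$. If $j\ge k$, list $M$ exactly $k$ times.

Otherwise $j\in\{0,1\}$. Obtain $u'$ by subtracting $j$ from the capacities on $M$, and take a minimal cover $D$ of $\mathcal G$. If $D$ meets $M$, it does so once, and $u'(D)=u(D)-j\geq k-j$. If not, then $D\cup\{e\}$ covers $\mathcal G\cup\{M\}$, and $u'(D)=u(D)\ge k-j$.

So $\mathcal G$ has a list of $k-j$ members respecting $u'$. Add $j$ copies of $M$ to it. □

**Lemma 4.2.** *Take an integer $r\ge0$, disjoint sets $E_1,\dots,E_r$ with elements $t_i\in E_i$, and a clutter $\mathcal N$ with the packing property whose ground set is disjoint from them. Consider the minimal sets that meet every $E_i$ and contain either an element of $\bigcup_i(E_i-\{t_i\})$ or a member of $\mathcal N$. They form a clutter with the packing property.*

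*Proof.* Assume that every cover has capacity at least $k$. Let $k_0$ be the minimum of $k$ and the capacities of the covers of $\mathcal N$. For $i\geq 1$, let $k_i:=\min\{k,u(E_i-\{t_i\})\}$.

The union of $\bigcup_i(E_i-\{t_i\})$ with any cover of $\mathcal N$ is a cover, so $k_0+\dots+k_r\ge k$. Choose subsets $J_0,\dots,J_r$ of $\{1,\dots,k\}$ with $|J_i|=k_i$ whose union is $\{1,\dots,k\}$.

We build sets $C_1,\dots,C_k$. Distribute $k_0$ members of $\mathcal N$, respecting $u$, among the sets $C_j$ with $j\in J_0$. For each $i\geq1$, put an element of $E_i-\{t_i\}$ into each $C_j$ with $j\in J_i$, again respecting $u$, and put $t_i$ into the remaining sets.

As $E_i$ is a cover, $k-k_i\le u_{t_i}$, so all capacities are respected. Each $C_j$ contains a member. □

### 4.2. The induced clutters of $S$

**Theorem 4.3.** *Every induced clutter of $S$ either has the packing property, or is obtained from one induced clutter of $T$ by taking products and coproducts with clutters that have the packing property.*

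*Proof.* At a feasible point the induced clutter is $\{\emptyset\}$. So take an infeasible point $(y,z,x)$, and let $\mathcal C$ be the induced clutter there. Call a set of coordinates a *repair* if flipping it gives a feasible point. Thus $\mathcal C$ consists of the minimal repairs.

Let $M$ be the set of auxiliary coordinates that vanish in $x$. This is the unique minimal set taking $x$ into $Q$. Let $I$ be the set of indices of the blue blocks of $x$. For $i\in I$, let $t_i$ be the unique element of $M\cap B_i$. Flipping $t_i$ makes block $i$ high, while flipping any one other coordinate of the block makes it low or red.

We need three auxiliary clutters.

- $\mathcal P:=\prod_{i\in I}\langle B_i\rangle$, which is $\{\emptyset\}$ if $I=\emptyset$. It consists of the minimal sets taking $x$ into $P\cup Q$.
- $\mathcal R:=\operatorname{ind}(R\triangle x)$. This is a product with one factor for each block. The factor is $\{\emptyset\}$ for a low or blue block. Up to symmetry, it is $\{\{a_i\},\{v_i\}\}$ for the state $100$, it is $\{\{a_i\},\{b_i,v_i\}\}$ for $110$, and it is $\{\{a_0\},\{b_0\}\}$ for $11$.
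- $\mathcal N:=\langle z\rangle\oplus\bigoplus_{i\notin I}\mathcal N_i$, where $\mathcal N_i$ consists of the minimal sets making block $i$ low or red. Here $\mathcal N_i=\{\emptyset\}$ if the block is already low or red. Up to symmetry, $\mathcal N_i$ is $\{\{b_i\},\{a_i,v_i\}\}$ for the state $110$, and it is $\{\{a_0,b_0\}\}$ for $11$.

All three have the packing property. Note that no member of $\mathcal R$ meets $M$ or a blue block.

**Claim 1.** *If $(y,z)=(1,1)$, then $\mathcal C$ has the packing property.*

*Proof of Claim.* Here $x\notin R$, so $x\in W$ by Remark 2.2, and $\{z\}$ is a repair. A repair avoiding $z$ either takes $x$ into $R$, or flips $y$ and takes $x$ into $Q$. Hence $\mathcal C=\langle z\rangle\oplus\mathcal R\oplus\{M\cup\{y\}\}$. ◊

**Claim 2.** *If $(y,z)=(0,1)$, then $\mathcal C$ has the packing property.*

*Proof of Claim.* Here $x\notin Q$, so $M\ne\emptyset$. Let $\mathcal G$ be the clutter of minimal sets of
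$$(\langle z\rangle\times\mathcal P)\ \cup\ (\langle y\rangle\times\mathcal R)\ \cup\ \{\{y,z\}\}.$$
We first show that $\mathcal C$ consists of the minimal sets of $\mathcal G\cup\{M\}$. Sorting the repairs by which of $y,z$ they contain, we see that each contains $M$ or a member of $\mathcal G$. Conversely:

- $M$ and the members of $\langle y\rangle\times\mathcal R$ are repairs.
- A member of $\mathcal P$ either takes $x$ into $P$, and so forms a repair with $z$, or contains $M$.
- One of $\{y,z\}$ and $\{y\}$ is a repair, because $x\in W\cup R$.

Next we show that $\mathcal G$ has the packing property. Deleting $y$ gives $\langle z\rangle\times\mathcal P$, and contracting $y$ gives $\langle z\rangle\oplus\mathcal R$. Both have the packing property, and the same goes for $z$ with $\mathcal P$ and $\mathcal R$ exchanged.

In a minor that retains both $y$ and $z$, the set $\{y,z\}$ is a cover. If the covering number of that minor is two, then some member avoids $y$ and another avoids $z$. These come from $\langle z\rangle\times\mathcal P$ and $\langle y\rangle\times\mathcal R$ respectively, so they are disjoint. If the covering number is less than two, the minor packs trivially.

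Finally, a minimal cover of $\mathcal G$ is $\{y,z\}$, or $\{y\}\cup B_i$ with $i\in I$, or the union of $\{z\}$ with a minimal cover of $\mathcal R$. Each of these meets $M$ at most once, so Lemma 4.1 applies. ◊

**Claim 3.** *If $(y,z)=(0,0)$ and $x\in W$, then $\mathcal C$ has the packing property.*

*Proof of Claim.* The set $\{y\}$ is a repair. Let $\mathcal D$ be the clutter of Lemma 4.2 for the sets $B_i$ and elements $t_i$, $i\in I$, and the clutter $\mathcal N$. It suffices to show that $\mathcal C=\langle y\rangle\oplus\mathcal D$.

A repair avoiding $y$ must meet every blue block. Suppose that it meets each of them in $t_i$ alone, so that they all become high. Then it either contains $z$ or leaves some other block low or red. In both cases it contains a member of $\mathcal N$. So every repair avoiding $y$ contains a member of $\mathcal D$.

Conversely, take $C\in\mathcal D$. For each $i\in I$, pick one element of $C\cap B_i$, different from $t_i$ where possible. If some picked element differs from its $t_i$, then flipping the picked elements takes $x$ into $P$.

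Otherwise $C$ contains a member $N$ of $\mathcal N$, and we flip $N$ as well. If $N$ comes from some $\mathcal N_i$, we again reach $P$. If $N=\{z\}$, then $\mathcal N\ne\{\emptyset\}$, so all the blocks outside $I$ are high. We then reach $Q$ with $z=1$. In each case $C$ contains a repair. ◊

In the remaining cases $z=0$ and $x\notin W$, so $x$ vanishes on $K$ and lies in $R$. Let $\mathcal T:=\operatorname{ind}(T\triangle v)$.

**Claim 4.** *If $(y,z)=(0,0)$ and $x\notin W$, then*
$$\mathcal C=\langle B_0\rangle\oplus\Big(\langle y\rangle\times\big(\langle z\rangle\oplus\langle K-\{b_0\}\rangle\oplus\mathcal T\big)\Big).$$

*Proof of Claim.* As $x\notin P$, we have $x\notin O$, so block $0$ is in the state $10$. Flipping $a_0$ or $b_0$ takes $x$ into $P$. A repair avoiding $B_0$ leaves block $0$ blue, so it must flip $y$. Once $y$ is flipped, the minimal ways to finish are to flip $z$, to flip one coordinate of $K-\{b_0\}$, or to move $v$ into $T$. ◊

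**Claim 5.** *If $(y,z)=(1,0)$, then*
$$\mathcal C=\begin{cases}\langle K\cup\{z\}\rangle\oplus\{\{y,a_0\}\}\oplus\mathcal T&\text{if }a_0=1,\\[2pt] \langle K\cup\{y,z\}\rangle\oplus\big(\langle a_0\rangle\times\mathcal T\big)&\text{if }a_0=0.\end{cases}$$

*Proof of Claim.* Flipping any one coordinate of $K\cup\{z\}$ is a repair. A point that vanishes on $K\cup\{z\}$ is feasible exactly when $y=a_0=0$, or when $y=a_0=1$ and $v\in T$. Both formulas follow. ◊

The five claims cover all infeasible points, which proves the theorem. □

## 5. THE EMBEDDING THEOREM AND ITS CONSEQUENCES

We rely on the following known results.

**Theorem 5.1.** *For a subset $U$ of a hypercube, the following statements hold:*

1. ([1], Remarks 1.4 and 1.7) *The induced clutters of $U$, and the cuboids of its proper restrictions, are proper minors of $\operatorname{cuboid}(U)$.*
2. ([1], Theorem 1.8 and Remark 1.5) *$U$ is cube-ideal if, and only if, all its induced clutters are ideal. Restrictions of cube-ideal sets are cube-ideal.*
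3. ([1], Proposition 3.1 and Theorem 1.11) *$\operatorname{cuboid}(U)$ has the packing property if, and only if, $U$ is strictly polar and all its induced clutters have the packing property.*
4. ([1], Theorems 3.6 and 1.3) *If $U$ is critically non-polar and all its induced clutters have the packing property, then $\operatorname{cuboid}(U)$ is ideal and minimally non-packing.*
5. ([1], Theorem 4.7) *If $U$ consists of the incidence vectors of the sets containing a member of a clutter $\mathcal C$, then $\mathcal C$ has the packing property if, and only if, $\operatorname{cuboid}(U)$ does.*

We also use the consequence of Lehman's theorem, observed in [5], that clutters with the packing property are ideal.

*Proof of Theorem 1.2.* Let $S$ be the set of §2.2. It has $T$ as a restriction by Remark 2.2, and it is critically non-polar by Theorem 3.2.

**(1)** If $S$ is cube-ideal, so is its restriction $T$. Conversely, if $T$ is cube-ideal, then its induced clutters are ideal. By Theorem 4.3 the induced clutters of $S$ are ideal too, so $S$ is cube-ideal by Theorem 5.1 (2).

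**(2)** If $\operatorname{cuboid}(S)$ is minimally non-packing, then its proper minor $\operatorname{cuboid}(T)$ has the packing property. Conversely, if $\operatorname{cuboid}(T)$ has the packing property, so do the induced clutters of $T$. By Theorem 4.3, so do those of $S$, and Theorem 5.1 (4) finishes the proof. □

*Proof of Theorem 1.3.* By Theorem 1.1, it suffices to derive the Polarity Conjecture from the Criticality Conjecture. Let $T$ be cube-ideal and strictly polar. If $T$ is empty, its cuboid has no members and there is nothing to prove.

Otherwise, Theorem 1.2 gives a cube-ideal, critically non-polar set $S$ that has $T$ as a proper restriction. The Criticality Conjecture says that $\operatorname{cuboid}(S)$ is minimally non-packing. Its proper minor $\operatorname{cuboid}(T)$ then has the packing property. □

*Proof of Theorem 1.4.* Proper minors of minimally non-packing clutters have the packing property by definition.

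Conversely, let $\mathcal C$ have the packing property. Let $T\subseteq\{0,1\}^n$ consist of the incidence vectors of the sets containing a member of $\mathcal C$. Then $T\ne\emptyset$. By Theorem 5.1 (5) and (3), $\operatorname{cuboid}(T)$ has the packing property and $T$ is strictly polar.

Theorem 1.2 gives an ideal minimally non-packing cuboid over $2(3n+4)$ elements that has $\operatorname{cuboid}(T)$ as a proper minor. As $\mathcal C=\operatorname{ind}(T\triangle\mathbf 0)$ is a minor of $\operatorname{cuboid}(T)$, we are done. □

Sets with sparse complements are a known source of cube-ideal sets [2, 6], and we draw on them for the count.

*Proof of Theorem 1.5.* Choose $r\in\{0,1,2\}$ such that
$$A:=\{v\in\{0,1\}^n: v_1+\dots+v_n\equiv r \pmod 3\}$$
has at least $2^n/3$ points. Let $T\subseteq\{0,1\}^n$ be any set that contains every point outside $A$. There are $2^{|A|}$ choices of $T$, all nonempty.

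**Claim.** *$\operatorname{cuboid}(T)$ has the packing property.*

*Proof of Claim.* No two points of $A$ are adjacent. So each induced clutter of $T$ is $\{\emptyset\}$ or consists of singletons. By Theorem 5.1 (3), it remains to check that $T$ is strictly polar.

Restrictions of dimension at most one are polar. Take a face with $d\ge2$ free coordinates and $h$ coordinates fixed to $1$. For each $j\in\{0,1,2\}$, the face has an antipodal pair whose coordinate sums are $h+j$ and $h+d-j$. Each of these two sums is congruent to $r$ for only one value of $j$. So one of the three pairs lies in $T$. ◊

By Theorem 1.2, each choice of $T$ gives an ideal minimally non-packing cuboid over a fixed ground set of size $6n+8$. Different choices give different cuboids, by Remark 2.2 (2). An isomorphism class contains at most $(6n+8)!$ clutters over this ground set, which proves the first statement.

Taking $n=\lfloor (m-8)/6\rfloor$ gives the lower bound on $f(m)$. The upper bound holds because there are at most $2^{2^d}$ cuboids over $2d$ elements. □

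## 6. CONCLUDING REMARKS AND OPEN QUESTIONS

The τ = 2 Conjecture itself remains open. Every minimally non-packing cuboid has covering number two, so our examples are consistent with it. Theorem 1.3 shows that the Criticality Conjecture is no easier. Theorem 1.4 shows that a structural description of the ideal minimally non-packing cuboids would have to accommodate every clutter with the packing property among their minors.

Our construction spends two auxiliary coordinates on each coordinate of $T$. This accounts for the gap between $m/6$ and $m/2$ in Theorem 1.5.

**Question 6.1.** *Can the dimension $3n+4$ in Theorem 1.2 be lowered to $n+O(1)$?*

A positive answer would give $\log_2 f(m)=\Theta(2^{m/2})$. Short of that, we ask:

**Question 6.2.** *Does $\frac1m\log_2\log_2 f(m)$ converge, and if so, to what value in $[\frac16,\frac12]$?*
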